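# Sharp-Interface Limit of Gradient Flows and Local Minimizers in Spectral Shape Optimization for Elastic Structures with Void

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the phase-field problem for the eigenvalues of an elastic structure whose sharp-interface limit was derived formally by Garcke, Hüttl, Kahle and Knopf. We take the constitutive laws of their computations: one material and void, an obstacle potential, quadratic interpolation, and a void with stiffness of order $\varepsilon$ and density of order $\varepsilon^2$. The dimension is two or three, and the design domain is smooth and clamped on entire boundary components. The cost is any smooth function of finitely many eigenvalues. For smooth limit interfaces that do not meet the boundary and for which these eigenvalues are simple, we prove two results. First, for well-prepared data, the volume-constrained phase-field gradient flow converges to the Hadamard shape-gradient flow at the optimal rate $\varepsilon$, for as long as the latter keeps these properties. Second, every strict local minimizer among smooth shapes is a limit of local minimizers of the phase-field problem. If the shape is strictly stable, we expand the optimal value, the eigenvalues and the smooth moments of the design to first order, with remainder $O(\varepsilon^2)$. In both cases no spurious eigenmodes enter the lower spectrum.

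## 1. Introduction

A basic task in structural design is to distribute material so that selected eigenfrequencies become large, move apart, or approach given targets. Two kinds of algorithm are widely used. Level-set methods move a traction-free boundary along the Hadamard shape gradient [2]. Phase-field methods fill the void with a very soft material, replace the boundary by a layer of thickness $\varepsilon$, and perform gradient descent on the resulting functional [6, 7, 15]. The soft material causes a known difficulty: it can carry *spurious eigenmodes* that have no counterpart in the structure [8, 21].

Garcke, Hüttl, Kahle and Knopf [13] related the two descriptions by formally matched asymptotics. Assuming that the phase-field and the eigenpairs have expansions in powers of $\varepsilon$, they recovered the optimality condition of shape calculus. They also argued that spurious modes leave the lower spectrum if the void has stiffness of order $\varepsilon$ and density of order $\varepsilon^2$. Their argument does not show that solutions with such expansions exist, or that the two descent methods follow the same path.

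The closest rigorous results concern other regimes. There are $\Gamma$-limits for elastic structures whose soft phase keeps a fixed stiffness [5, 7], and for eigenvalues of the Dirichlet Laplacian [14]. For evolution problems, Chen and Elliott [10] treated the obstacle Allen–Cahn equation without elasticity. Abels and Schaubeck [1] justified the asymptotics of the Cahn–Larché system when both phases have the same elasticity tensor.

For general costs, $\Gamma$-convergence cannot justify the limit found in [13]. An island of material of vanishing size can send the first eigenvalue to zero (Remark 4.2). Hence the construction of local minimizers by Kohn and Sternberg [17] is not available either.

The goal of this paper is to show that the formal limit nevertheless describes gradient flows and local minimizers, without any monotonicity of the cost. We consider one material and void in dimension two or three, with the constitutive laws of [13, Section 9]. We assume that the design domain is smooth and clamped on entire boundary components, that the limit interface is smooth and stays inside it, and that the selected limit eigenvalues are simple. Triple junctions and boundary contact are not treated. In this setting we prove the following.

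- For well-prepared data, the phase-field flow stays within $O(\varepsilon)$ of the shape-gradient flow (Theorem 2.2).
- Strict local minimizers are limits of phase-field local minimizers. In the strictly stable case, the expansion of the eigenvalues postulated in [13] holds to first order, and we identify its coefficient (Theorem 2.3).

No regularity of the phase-field eigenfunctions is assumed. To our knowledge, these are the first convergence rates for a phase-field model whose elastic moduli degenerate in one phase.

We measure errors by the relative entropy of Fischer, Laux and Simon [12], which Kroemer and Laux [18] adapted to a volume constraint. The elastic driving force is merely integrable, and Korn's inequality is not uniform in $\varepsilon$. We therefore do not estimate this force directly. Instead, we expand the eigenvalues *and their inner variations* at every phase-field whose error is at most a small multiple of $\varepsilon$ (Proposition 4.4).

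The proof of this expansion decomposes the phase-field into its level sets. These are approximated by Lipschitz graphs, as in De Giorgi's regularity theory. Fischer and Hensel [11] used a related approximation in a relative entropy argument for fluids. Displacements are extended from the level sets by the Korn inequality of Cagnetti, Chambolle and Scardia [9]. In the inner variations, the classical covariant transformation of displacements removes the need to control rotations.

Section 2 formulates the problems and the main results. Section 3 analyzes the level sets, and Section 4 derives the expansions. The main results are proved in Sections 5 and 6.

## 2. Formulation of the problem

### 2.1. General assumptions

- **(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded smooth domain, and $\Gamma_D$ is a nonempty union of connected components of $\partial\Omega$. The space $H^1_D$ consists of all $v\in H^1(\Omega;\mathbb R^d)$ vanishing on $\Gamma_D$.
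- **(A2)** $\mathbb C$ and $\mathbb C^V$ are constant elasticity tensors with the usual symmetries, positive definite on symmetric matrices, and $\rho^V>0$.
- **(A3)** A function $\Psi\in C^\infty((0,\infty)^l)$, indices $n_1<\dots<n_l$ and a volume $m\in(0,|\Omega|)$ are given.

We write $e(v)$ for the symmetric gradient and $\mathsf jv:=(e(v),v)$. Integrals without a domain are over $\Omega$, and $\|\cdot\|_p$ is the $L^p$-norm.

### 2.2. The phase-field problem

The volume fraction of the material belongs to
$$\mathcal G^m:=\Big\{\varphi\in H^1(\Omega):\ 0\le\varphi\le1,\ \int\varphi=m\Big\}.$$
For $0<\varepsilon\le\frac12$, the Ginzburg–Landau energy is
$$P_\varepsilon(\varphi):=\int\frac\varepsilon2|\nabla\varphi|^2+\frac1\varepsilon W(\varphi),\qquad W(t):=\frac{32}{\pi^2}\,t(1-t).$$
The function $\Phi(t):=\int_0^t\sqrt{2W}$ then satisfies $\Phi(1)=1$. Let $\lambda_1^\varepsilon(\varphi)\le\lambda_2^\varepsilon(\varphi)\le\cdots$ be the eigenvalues on $H^1_D$ of the pair of forms
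$$a_\varphi(u,v):=\int\big(\varphi^2\mathbb C+\varepsilon(1-\varphi^2)\mathbb C^V\big)e(u):e(v),\qquad b_\varphi(u,v):=\int\big(\varphi^2+\varepsilon^2\rho^V(1-\varphi^2)\big)u\cdot v .$$
The cost functional is
$$J_\varepsilon(\varphi):=\Psi\big(\lambda^\varepsilon_{n_1}(\varphi),\dots,\lambda^\varepsilon_{n_l}(\varphi)\big)+P_\varepsilon(\varphi).$$
Up to normalization of constants, these are the laws of [13, Section 9] with constant material density. For fixed $\varepsilon$, each eigenvalue is $L^1$-continuous in $\varphi$ and stays in a compact subset of $(0,\infty)$.

### 2.3. The gradient flow

We consider the gradient flow of $J_\varepsilon$ on $\mathcal G^m$ for the metric $\sqrt\varepsilon\,\|\cdot\|_2$. This is the Allen–Cahn variational inequality
$$\varepsilon\int\partial_t\varphi\,(\tilde\varphi-\varphi)+J_\varepsilon'(\varphi)(\tilde\varphi-\varphi)\ge0\qquad\text{for all }\tilde\varphi\in\mathcal G^m.\tag{2.1}$$

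We use a weak formulation. Let $T_s$ be a smooth family of diffeomorphisms of $\Omega$, equal to the identity near $\partial\Omega$, with $T_0=\mathrm{id}$ and initial velocity $B$. If the selected eigenvalues of $\varphi$ are simple, the inner variation
$$\delta J_\varepsilon(\varphi)[B]:=\tfrac{d}{ds}\big|_{s=0}J_\varepsilon(\varphi\circ T_s^{-1})$$
exists. A change of variables shows that it is linear in $B$ and continuous in $\varphi\in H^1$. We then set
$$\mathcal S_\varepsilon(\varphi):=\sup\Big\{-\delta J_\varepsilon(\varphi)[B]-\frac\varepsilon2\int|B\cdot\nabla\varphi|^2:\ B\in C_c^\infty(\Omega;\mathbb R^d),\ \int\varphi\operatorname{div}B=0\Big\}.$$
If a selected eigenvalue is multiple, we set $\mathcal S_\varepsilon(\varphi):=0$.

**Definition 2.1.** A *dissipative solution* is a curve $\varphi\in H^1(0,T;L^2(\Omega))$ with values in $\mathcal G^m$ such that
$$J_\varepsilon(\varphi(t))+\int_0^t\Big(\frac\varepsilon2\|\partial_t\varphi\|_2^2+\mathcal S_\varepsilon(\varphi)\Big)\le J_\varepsilon(\varphi(0))\qquad\text{for all }t\in[0,T].\tag{2.2}$$

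Strong solutions of (2.1) are dissipative. Indeed, they satisfy $\frac d{dt}J_\varepsilon=-\varepsilon\|\partial_t\varphi\|_2^2$, and $\delta J_\varepsilon(\varphi)[B]=\varepsilon\int\partial_t\varphi\,B\cdot\nabla\varphi$ for the fields $B$ above. Dissipative solutions exist for all initial data by Lemma 5.1.

### 2.4. The sharp-interface problem

A *shape* is an open set $E\subset\Omega$ such that $\Gamma:=\partial E\cap\Omega$ is a nonempty, compact, smooth hypersurface without boundary, with $E$ on one side of it. Neither $E$ nor $\Gamma$ needs to be connected. Let $\nu$ be the outer normal and $H=\operatorname{div}_\Gamma\nu$. For a small function $h$ on $\Gamma$, let $E_h$ be the set obtained by moving $\Gamma$ to $\Gamma_h:=\{y+h(y)\nu(y):y\in\Gamma\}$.

Let $\lambda_n(E)$ be the eigenvalues of $-\operatorname{div}(\mathbb Ce(w))=\lambda w$ in $E$, with $w=0$ on $\Gamma_D\cap\partial E$ and zero traction on the rest of $\partial E$. We call $E$ *regular* if $\lambda_{n_1}(E),\dots,\lambda_{n_l}(E)$ are simple and positive. Then we set
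$$J_0(E):=\Psi\big(\lambda_{n_1}(E),\dots,\lambda_{n_l}(E)\big)+\mathcal H^{d-1}(\Gamma).$$

For a selected index $n$, let $w_n$ be an $L^2(E)$-normalized eigenfunction. We extend it to the element of $H^1_D$ that minimizes $\int_{\Omega\setminus E}\mathbb C^Ve(w_n):e(w_n)$. Taking traces on $\Gamma$ from $E$, we define
$$g_n:=\mathbb Ce(w_n):e(w_n)-\lambda_n(E)|w_n|^2,\qquad \ell_n(E):=\int_{\Omega\setminus E}\mathbb C^Ve(w_n):e(w_n)-\frac{\pi^2}{64}\int_\Gamma g_n,$$
$$G_E:=H+\sum_{i=1}^l\partial_i\Psi\,g_{n_i},\qquad J_1(E):=\sum_{i=1}^l\partial_i\Psi\,\ell_{n_i}(E),$$
where $\partial_i\Psi$ is evaluated at the eigenvalues of $E$.

These objects depend smoothly on the shape. The derivative of $J_0$ for a normal velocity $V$ is $\int_\Gamma G_EV$, see [2], [13, Section 8] and [16, Chapter 5]. Writing $\bar G_E$ for the mean of $G_E$ over $\Gamma$, the volume-preserving shape-gradient flow is
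$$V=-(G_E-\bar G_E).\tag{2.3}$$
Its equilibria solve the sharp-interface optimality system of [13, Section 7.3]. At an equilibrium we put
$$Lh(y):=\tfrac d{ds}\big|_{s=0}G_{E_{sh}}\big(y+sh(y)\nu(y)\big).$$
Then $\int_\Gamma hLh$ is the second variation of $J_0$ at fixed volume. We call $E$ *strictly stable* if it is positive for all smooth $h\neq0$ with $\int_\Gamma h=0$.

### 2.5. The relative entropy and the main results

Let $z$ be the signed distance to $\Gamma$, negative in $E$. Fix $r>0$ such that $z$ is smooth on $\{|z|<5r\}\Subset\Omega$. On this set, let $\nu=\nabla z$ and let $\Pi$ be the projection onto $\Gamma$. We fix three smooth functions of $z$:

- $\varrho$ is odd and nondecreasing, equals $z$ for $|z|\le r$, and is locally constant for $|z|\ge2r$;
- $\zeta\ge0$ is even, is supported in $\{|z|<2r\}$, and satisfies $c\varrho^2\le1-\zeta^2\le C\varrho^2$;
- $\omega\in[0,1]$ equals $1$ for $|z|\le3r$ and is supported in $\{|z|<4r\}$.

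For $\varphi\in H^1(\Omega;[0,1])$ we put
$$\chi:=\chi_E,\qquad\psi:=\Phi(\varphi),\qquad\xi:=-\zeta\nu,\qquad p:=\sqrt\varepsilon\,\nabla\varphi-\sqrt{2W(\varphi)/\varepsilon}\;\xi .$$
Following [12], the relative entropy and the bulk error are
$$\mathcal E:=P_\varepsilon(\varphi)-\int\xi\cdot\nabla\psi=\int\frac12|p|^2+(1-|\xi|^2)\frac{W(\varphi)}\varepsilon,\qquad\mathcal B:=\int\varrho\,(\psi-\chi)=\int|\varrho|\,|\psi-\chi|.\tag{2.4}$$
The total error is
$$D=D(\varphi|E):=\mathcal E+\mathcal B+\varepsilon^2 .$$

Let $q(t)=\frac12(1+\sin\frac{8t}\pi)$ for $|t|\le\frac{\pi^2}{16}$, continued by $0$ and $1$. If $|E|=m$, there is $c_\varepsilon=O(\varepsilon^2)$ such that $\varphi^E:=q((c_\varepsilon-z)/\varepsilon)\in\mathcal G^m$. Since $q'=\sqrt{2W(q)}$ and $q-\frac12$ is odd,
$$D(\varphi^E|E)\le C\varepsilon^2,\qquad\int f(\varphi^E-\chi)=O(\varepsilon^2)\quad\text{for smooth }f.\tag{2.5}$$

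**Theorem 2.2.** *Assume (A1)–(A3). Let $(E_t)_{t\in[0,T]}$ be a smooth family of regular shapes of volume $m$ that solves (2.3). There are $c,C>0$, independent of $\varepsilon$, such that every dissipative solution with $D_0:=D(\varphi(0)|E_0)\le c\varepsilon$ satisfies*
$$D(\varphi(t)|E_t)\le CD_0,\qquad\|\varphi(t)-\chi_{E_t}\|_1+\max_{i}\big|\lambda^\varepsilon_{n_i}(\varphi(t))-\lambda_{n_i}(E_t)\big|\le C\sqrt{D_0}$$
*for all $t\in[0,T]$. The selected eigenvalues of $\varphi(t)$ are simple. If $D_0=o(\varepsilon)$, then $\lambda_n^\varepsilon(\varphi(t))\to\lambda_n(E_t)$ uniformly in $t$ for every $n\in\mathbb N$.*

For $\varphi(0)=\varphi^{E_0}$ the error is $O(\varepsilon)$. This rate is optimal in $L^1$, because
$$C\|\varphi-\chi\|_1\ge\int W(\varphi)\ge\frac{(\int|\nabla\psi|)^2}{2\int|\nabla\varphi|^2}\ge c\varepsilon .$$

**Theorem 2.3.** *Assume (A1)–(A3). Let $E$ be a regular shape of volume $m$. Suppose that $J_0(E_h)>J_0(E)$ for all smooth $h\ne0$ in some $C^k$-neighborhood of $0$ with $|E_h|=m$. Then for small $\varepsilon$ there are $H^1$-local minimizers $\varphi_\varepsilon$ of $J_\varepsilon$ on $\mathcal G^m$ such that*
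$$\varphi_\varepsilon\to\chi_E\ \text{ in }L^1,\qquad\lambda^\varepsilon_n(\varphi_\varepsilon)\to\lambda_n(E)\ \text{ for every }n.$$
*Suppose in addition that $E$ is strictly stable. Then for each smooth $f$ there is a unique smooth $V_f$ with zero mean such that $LV_f-f$ is constant on $\Gamma$. Moreover, $D(\varphi_\varepsilon|E)\le C\varepsilon^2$ and, with $J_1'$ denoting the shape derivative,*
$$\begin{aligned}J_\varepsilon(\varphi_\varepsilon)&=J_0(E)+\varepsilon J_1(E)+O(\varepsilon^2),\\ \int f\varphi_\varepsilon&=\int_Ef-\varepsilon J_1'(E)[V_f]+O(\varepsilon^2)&&\text{for }f\in C^\infty(\overline\Omega),\\ \lambda_n^\varepsilon(\varphi_\varepsilon)&=\lambda_n(E)+\varepsilon\big(\ell_n(E)-J_1'(E)[V_{g_n}]\big)+O(\varepsilon^2)&&\text{for }n\in\{n_1,\dots,n_l\}.\end{aligned}$$

**Remark 2.4.** The first-order coefficient of an eigenvalue has three sources. The two terms of $\ell_n$ come from the stiffness of the void and from an effective retreat of the material by $\pi^2\varepsilon/64$. The remaining term comes from the displacement of the optimal interface.

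From now on we assume $D\le1$, so that $P_\varepsilon(\varphi)\le C$. Constants never depend on $\varepsilon$ or $\varphi$. They are uniform when the shapes, families and extensions involved range over $C^\infty$-compact sets. Note that $D\le c\varepsilon$ implies $\varepsilon\le c$.

## 3. Analysis of the level sets

In this section $E$ is a shape and $\varphi\in H^1(\Omega;[0,1])$. For a set $F\subset\Omega$ of finite perimeter with inner normal $n_F$, let
$$X(F):=\int_{\partial^*F\cap\Omega}(1-\xi\cdot n_F),\qquad Z(F):=\int_{F\triangle E}|\varrho|,\qquad Y(F):=X(F)+Z(F).$$
We write $F_t:=\{\varphi>t\}$, $Y_t:=Y(F_t)$ and $Z_t:=Z(F_t)$. Since $\int|\nabla\psi|\le P_\varepsilon(\varphi)$, the coarea formula gives
$$\int_0^1\sqrt{2W(t)}\,Y_t\,dt\le D,\qquad\int_0^1\sqrt{2W(t)}\,Z_t\,dt=\mathcal B.\tag{3.1}$$
From $|\{|\varrho|<t\}|\le Ct$ we obtain $|F\triangle E|^2\le CZ(F)$ and $\|\psi-\chi\|_1^2\le C\mathcal B$. We also note that
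$$\Big|\int f(\psi-\chi)\Big|\le C\|f\|_{C^1}\mathcal B\qquad\text{if }f=0\text{ on }\Gamma.\tag{3.2}$$

### 3.1. The transition layer

**Lemma 3.1.** *For $0<t<1$, $0<\tau\le\frac12$ and $f\in C^1(\overline\Omega)$,*
$$\|\varphi-\chi\|_1+\|\varphi^2-\chi\|_1\le C(\varepsilon+\sqrt{\mathcal B}),\tag{3.3}$$
$$\|\chi_{F_t}-\varphi\|_1\le C\varepsilon\Big(1+\frac D{W(t)}\Big),\qquad\int_{\{\varphi\le\tau\}}\varphi^2\le C\varepsilon(\tau^{5/2}+D),\tag{3.4}$$
$$\Big|\int f(\varphi-\psi)\Big|+\Big|\int f(\varphi^2-\psi)+\frac{\pi^2}{64}\,\varepsilon\int_\Gamma f\Big|\le C\|f\|_{C^1}\,\varepsilon\sqrt D.\tag{3.5}$$

*Proof.* Let $k$ be a Borel function on $[0,1]$ with $|k|\le c_kW$, and let $K(t):=\int_0^tk/\sqrt{2W}$. The definition of $p$ gives
$$k(\varphi)=\varepsilon\,\xi\cdot\nabla K(\varphi)+(1-|\xi|^2)k(\varphi)-\sqrt\varepsilon\,\frac{k}{\sqrt{2W}}(\varphi)\,\xi\cdot p.\tag{3.6}$$
If $k\ge0$, the last term is at most $\frac12k(\varphi)+\frac14\varepsilon c_k|p|^2$ in modulus. Integrating the first term by parts, we find
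$$\int k(\varphi)\le C\varepsilon\big(K(1)+c_kD\big).$$
The choices $k(s)=|s-\Phi(s)|$ and $|s^2-\Phi(s)|$ give (3.3). The choices $|1_{\{s>t\}}-s|$ and $s^21_{\{s\le\tau\}}$ give (3.4).

For (3.5), multiply (3.6) by $f$ and integrate. As $\int W(\varphi)\le C\varepsilon$, the last two terms contribute $O(\varepsilon\sqrt D)$. By (3.3), the first term contributes
$$-\varepsilon\int K(\varphi)\operatorname{div}(f\xi)=\varepsilon K(1)\int_\Gamma f+O(\varepsilon\sqrt D).$$
By symmetry, $K(1)=0$ for $k(s)=s-\Phi(s)$. For $k(s)=s^2-\Phi(s)$ we have $K(1)=\frac\pi8\big(\frac{3\pi}8-\frac\pi2\big)=-\frac{\pi^2}{64}$. ∎

### 3.2. Lipschitz graphs and the extension of displacements

**Lemma 3.2.** *There is $\eta_0>0$ such that for each $F$ with $Y=Y(F)\le\eta_0$ there is $h:\Gamma\to[-\frac r2,\frac r2]$ with $\operatorname{Lip}h\le C$ and*
$$\|h\|^2_{H^1(\Gamma)}+|\nabla(\chi_F-\chi_{E_h})|(\Omega)\le CY,\qquad|F\triangle E_h|\le CY^{3/2}.$$

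*Proof.* We slice $F$ along the normal segments $\{y+t\nu(y):|t|<r\}$, see [3, Section 3.11]. Let $\mu$ be the image under $\Pi$ of the measure $(1-\xi\cdot n_F)\mathcal H^{d-1}$ on $\partial^*F\cap\{|z|<r\}$. Then $\mu(\Gamma)\le Y$.

Let $N_+(y)$ and $N_-(y)$ count the upward and downward jumps of $\chi_F$ on the segment through $y$. For a Borel set $A\subset\Gamma$, the part of $\partial^*F$ above $A$ on which $n_F\cdot\nu\ge-\frac12$ has area at most $2\mu(A)$. In particular, $\int_AN_+\le C\mu(A)$. The remaining part has area at most $C\int_AN_-\le C\int_A(1+N_+)$. Thus
$$\mathcal H^{d-1}\big(\partial^*F\cap\{|z|<r\}\cap\Pi^{-1}A\big)\le C(|A|+\mu(A)).\tag{3.7}$$
The part of $n_F$ orthogonal to $\nu$ has squared length at most $|n_F-\xi|^2\le2(1-\xi\cdot n_F)$. Therefore $\bar h(y):=\int_{-r}^r(\chi_F-\chi)(y+t\nu)\,dt$ belongs to $BV(\Gamma)$, and
$$|\nabla\bar h|(A)\le C\mu(A)^{1/2}(|A|+\mu(A))^{1/2}.\tag{3.8}$$

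Let $\Sigma$ consist of the points at which $N_+=0$, $|\bar h|<r/2$, and the maximal function of $\mu$ is at most $1$. We discard the null set of points that are not Lebesgue points of $\bar h$ or at which the slicing theorem fails. The weak $L^1$ estimate and $\int_\Gamma\bar h^2\le CZ(F)$ give $|\Gamma\setminus\Sigma|\le CY$.

By (3.8), the maximal function of $|\nabla\bar h|$ is bounded on $\Sigma$, so $\bar h|_\Sigma$ is Lipschitz. Let $h$ be a Lipschitz extension, truncated at $\pm r/2$. Differentiating (3.8) gives $|\nabla h|^2\le C\,d\mu/d\mathcal H^{d-1}$ almost everywhere on $\Sigma$. This proves the $H^1$-bound.

Above $\Sigma$, the oriented boundaries of $F$ and $E_h$ agree within $\{|z|<r\}$. Above $\Gamma\setminus\Sigma$, both have area at most $CY$, by (3.7). In $\{|z|\ge r\}$ we have $1-\xi\cdot n_F\ge c$. This bounds the total variation. Finally, $|F\triangle E_h|\le C\sqrt Y$ is small, so the relative isoperimetric inequality gives $|F\triangle E_h|\le CY^{d/(d-1)}\le CY^{3/2}$. ∎

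We use the following result of Cagnetti, Chambolle and Scardia [9].

**Theorem 3.3.** *Let $Q\subset\mathbb R^d$ be a bounded Lipschitz domain. For each $u\in GSBD^2(Q)$ with jump set $J_u$ there is $u'\in H^1(Q;\mathbb R^d)$ such that*
$$|\{u'\ne u\}|\le C_Q\,\mathcal H^{d-1}(J_u)^{d/(d-1)},\qquad\int_Q|e(u')|^2\le C_Q\int_Q|e(u)|^2.$$

By scaling, $C_Q$ is the same for all balls.

**Lemma 3.4.** *After decreasing $\eta_0$, the following holds. If $Y=Y(F)\le\eta_0$ and $v\in H^1_D$, there is $\tilde v\in H^1_D$ with*
$$|F\cap\{\tilde v\ne v\}|\le CY^{3/2},\qquad\|\tilde v\|^2_{H^1}\le C\int_F|\mathsf jv|^2.$$

*Proof.* Take $h$ from Lemma 3.2 and let $u:=\chi_Fv$ on $E_h$. Extend $u$ by zero to a fixed exterior collar of $\Gamma_D\cap\partial E$. Then $u\in GSBD^2$, $e(u)=\chi_Fe(v)$ and $\mathcal H^{d-1}(J_u)\le CY$. To obtain constants independent of $h$, we apply Theorem 3.3 on a Whitney cover.

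Project the area measure of $J_u\cap\{|z|<4r\}$ onto $\Gamma$. Let $O\subset\Gamma$ be the open set on which its maximal function exceeds a small fixed number $\eta$, so that $|O|\le CY/\eta$. Put $h':=h-\operatorname{dist}(\cdot,\Gamma\setminus O)$. Then $h'>-r$ for small $Y$, and
$$|E_h\setminus E_{h'}|\le C|O|^{d/(d-1)}.$$
For $x\in E_{h'}\cap\{z>-3r\}$, the distance $R(x):=\operatorname{dist}(x,\Gamma_h)$ is at least $c\operatorname{dist}(\Pi x,\Gamma\setminus O)$. Hence the ball of radius $R(x)/10$ about $x$ contains at most $C\eta R(x)^{d-1}$ of jump area.

Choose such balls $Q_1,Q_2,\dots$ with bounded overlap, so that the concentric balls of half the radius cover $E_{h'}\cap\{z>-3r\}$. Add a fixed smooth set $Q_0$ that consists of the collar and a set between $\{z<-\frac32r\}$ and $\{z<-r\}$. Finitely many choices of $Q_0$ suffice for a compact family of shapes. Take a partition of unity $(\theta_i)$ on $E_{h'}$ and the collar, with $|\nabla\theta_i|\le C/\operatorname{diam}Q_i$, with $\theta_i$ supported in $\frac34Q_i$ for $i\ge1$, and with $\theta_0=0$ on $\Omega\cap\{z>-2r\}$.

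Theorem 3.3 provides fields $u_i\in H^1(Q_i;\mathbb R^d)$, and we set $u':=\sum_i\theta_iu_i$. Summing the bounds for the exceptional sets gives $|\{u'\ne u\}|\le CY^{3/2}$.

A common point of the supports of $\theta_i$ and $\theta_k$ is the center of a ball $Q\subset Q_i\cap Q_k$ of comparable size. If $\eta$ and $\eta_0$ are small, $u_i-u_k$ vanishes on at least half of $Q$. The Korn–Poincaré inequality then gives
$$\|u_i-u_k\|_{L^2(Q)}\le C\operatorname{diam}(Q)\,\|e(u_i-u_k)\|_{L^2(Q)}.$$
Since $\sum_i\nabla\theta_i=0$, we conclude that $\|e(u')\|_2^2\le C\int_F|e(v)|^2$.

The constants in Korn's second inequality and in Sobolev's inequality are uniform for uniformly Lipschitz sets [20]. On $E_{h'-t}$ together with the collar, for small $t>0$, we obtain
$$\|u'\|^2_{H^1}\le C\int_F|\mathsf jv|^2+C|\{u'\ne u\}|^{2/3}\|u'\|_{H^1}^2 .$$
We absorb the last term and let $t\to0$.

Now extend $u'$ across $\Gamma_{h'}$, with comparable norm, to a field vanishing on $\{z>2r\}$. Then subtract the reflection into $\Omega$ of its values on the collar, multiplied by a fixed cut-off function. The result $\tilde v$ belongs to $H^1_D$. The last step changes $u'$ only on a set of measure at most $CY^{3/2}$, because $u=0$ on the collar. ∎

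### 3.3. Equilibrated stresses

The next lemma shows that a stress in equilibrium on $E$ is almost in equilibrium for the weight $\varphi^2$.

**Lemma 3.5.** *Let $S=(S^e,S^0)$ take values in $\mathbb R^{d\times d}_{\rm sym}\times\mathbb R^d$, with $\|S\|_{C^1(\overline\Omega)}\le1$ and $\int_ES\cdot\mathsf jv=0$ for all $v\in H_D^1$. For each $\delta>0$ there are $c_\delta,C_\delta>0$ such that $D\le c_\delta$ implies*
$$\Big|\int\varphi^2S\cdot\mathsf jv\Big|^2\le(\delta D+C_\delta\mathcal B)\int\varphi^2|\mathsf jv|^2\qquad\text{for all }v\in H^1_D.$$

*Proof.* First let $Y=Y(F)\le\eta_0$, and take $h$ and $\tilde v$ from Lemmas 3.2 and 3.4. Put $I(u):=\int(\chi_{E_h}-\chi)S\cdot\mathsf ju$. Then $I(\tilde v)=\int_{E_h}S\cdot\mathsf j\tilde v$, and therefore
$$\Big|\int_FS\cdot\mathsf jv-I(\tilde v)\Big|^2\le CY^{3/2}\int_F|\mathsf jv|^2.$$

We estimate $I$ in two ways. For smooth $u$,
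$$|I(u)|^2\le C|E_h\triangle E|^2\|u\|_{C^1}^2\le C(Z(F)+Y^3)\|u\|^2_{C^1}.$$
Next, the hypothesis implies $S^e\nu=0$ on $\Gamma$. The traction of $S^e$ on $\Gamma_h$ is therefore bounded by $C(|h|+|\nabla h|)$. For $u\in H^1$, integration by parts gives
$$|I(u)|^2\le C\|h\|^2_{H^1(\Gamma)}\int_\Gamma\sup_{|t|<r}|u(y+t\nu)|^2\,dy\le CY\|u\|_2\|u\|_{H^1}.$$
We apply the first estimate to a mollification of $\tilde v$ at scale $\delta$, and the second to the remainder. This yields $\eta_\delta>0$ such that
$$\Big|\int_FS\cdot\mathsf jv\Big|^2\le\big(C\delta Y(F)+C_\delta Z(F)\big)\int_F|\mathsf jv|^2\qquad\text{if }Y(F)\le\eta_\delta.$$

Now use $\varphi^2=\int_0^12t\chi_{F_t}\,dt$ and $t^2\chi_{F_t}\le\varphi^2$. With $\mathcal T:=\{t:Y_t>\eta_\delta\}$, we get
$$\Big|\int\varphi^2S\cdot\mathsf jv\Big|\le C\Big(\int_0^1(\delta Y_t+C_\delta Z_t)^{1/2}dt+|\mathcal T|\Big)\Big(\int\varphi^2|\mathsf jv|^2\Big)^{1/2}.$$
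For the obstacle potential, $\int_0^1W^{-1/2}<\infty$. By Cauchy–Schwarz and (3.1), the square of the $t$-integral is thus at most $C(\delta D+C_\delta\mathcal B)$. Moreover, $c|\mathcal T|^{3/2}\le\int_{\mathcal T}\sqrt{2W}\le D/\eta_\delta$, so $|\mathcal T|^2\le C_\delta D^{4/3}\le\delta D$ for small $D$. It remains to rename $\delta$. ∎

## 4. Asymptotic expansions

### 4.1. Exclusion of spurious eigenmodes

**Proposition 4.1.** *For every $n\in\mathbb N$ and $\eta>0$ there is $c>0$ such that $D\le c\varepsilon$ implies $|\lambda_n^\varepsilon(\varphi)-\lambda_n(E)|\le\eta$.*

*Proof.* Consider a sequence along which $D/\varepsilon\to0$. The reference shapes may vary and converge smoothly to a shape, which we again call $E$. By (3.3), $\varphi\to\chi$ in $L^1$. Using extensions of the first $n$ eigenfunctions of $E$ in the min-max principle gives $\limsup\lambda_n^\varepsilon(\varphi)\le\lambda_n(E)$.

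Let $v_1,\dots,v_n$ be the first $n$ eigenfunctions for $\varphi$, chosen $b_\varphi$-orthonormal. The upper bound, together with the inequalities of Korn and Sobolev in $\Omega$, gives
$$\int\varphi^2|\mathsf jv_i|^2\le C,\qquad\|v_i\|_6^2\le C/\varepsilon .$$
Choose $t_0\in(\frac14,\frac12)$ with $Y_{t_0}\le CD$. Lemma 3.4 for $F_{t_0}$ gives fields $\tilde v_i$ that are bounded in $H^1_D$. Let $A\subset F_{t_0}$ be the set on which $v_i=\tilde v_i$ for all $i$. Then $\chi_A\to\chi$ in $L^1$.

We claim that no mass remains outside $A$. Let $\theta:=(D/\varepsilon)^{1/2}$. If $Y_t\le\theta$, then $|F_t\setminus A|=o(1)$ uniformly in $t$. Lemma 3.4 for $F_t$ and Hölder's inequality then give
$$\int_{F_t\setminus A}|v_i|^2\le o(1)\int_{F_t}|\mathsf jv_i|^2+CY_t\|v_i\|_6^2 .$$
If $Y_t>\theta$, the left-hand side is at most $C\theta^{-1}Y_t\|v_i\|_6^2$. We have $\varphi^2\le8\int_0^{1/2}t\chi_{F_t}\,dt$, and $t\le C\sqrt{W(t)}$ on $(0,\frac12)$. Hence (3.1) yields
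$$\int_{\Omega\setminus A}\varphi^2|v_i|^2\le o(1)+\frac{CD}{\theta\varepsilon}\to0 .$$

Also $\varepsilon^2\|v_i\|_2^2\to0$. Along a subsequence, the $\tilde v_i$ therefore converge weakly in $H^1_D$ to fields $v_i^\infty$ that are orthonormal in $L^2(E)$. Moreover, $\chi_A\varphi\,e(v_i)\rightharpoonup\chi\,e(v_i^\infty)$ in $L^2$. Lower semicontinuity and the min-max principle give $\lambda_n(E)\le\liminf\lambda^\varepsilon_n(\varphi)$. ∎

**Remark 4.2.** Add to $\varphi^E$ a ball of material of radius $R\sqrt\varepsilon$ in the void, with transition profile $q$, and readjust the volume. A displacement that is constant on this island and vanishes outside the doubled ball has Rayleigh quotient at most $C/R^2$.

For $d=3$ this phase-field has $D\le CR^2\varepsilon$, so the threshold in Proposition 4.1 has the optimal order. In both dimensions, letting $R\to\infty$ slowly gives $\varphi\to\chi$, $P_\varepsilon(\varphi)\to\mathcal H^{d-1}(\Gamma)$ and $\lambda_1^\varepsilon(\varphi)\to0$. For $\Psi(\lambda_1)=\lambda_1$, the $\Gamma$-liminf inequality with limit $J_0$ therefore fails at every regular shape.

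### 4.2. A corrector in the void

For $\delta\in(0,1)$ we write
$$\mathcal R:=\delta D+C_\delta(\mathcal B+\varepsilon^2),$$
where $C_\delta\ge1$ may be enlarged as needed. Constants without the index $\delta$ do not depend on $\delta$.

The gradient of $w_n$ jumps across $\Gamma$. The following function moves this jump to where $\varphi$ is small.

**Lemma 4.3.** *There is $c_\delta>0$ such that for $D\le c_\delta\varepsilon$ there is $\Theta$ with $\|\Theta\|_{W^{1,\infty}}\le C$, $\Theta=0$ on $E$, and*
$$\int_{\{\Theta\ne0\}}\varphi^2+\varepsilon\|\Theta-\varrho_+\|_{H^1}^2\le C\mathcal R .$$

*Proof.* Let $\tau:=(\delta D/\varepsilon)^{2/5}$, so that $(\delta\varepsilon)^{2/5}\le\tau\le\frac12$. By (3.1) there is $t\in(\tau/2,\tau)$ with
$$Y_t\le CD\tau^{-3/2}\le C_\delta D^{2/5}\varepsilon^{3/5}\le C_\delta\varepsilon .$$
Since $\varepsilon^2\le D$, this also gives $Y_t^{3/2}\le C_\delta\varepsilon^{1/10}D\le\delta D$.

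Take $h$ from Lemma 3.2 for $F_t$ and define $\Theta:=(\varrho-\omega\,h_+\circ\Pi)_+$. This function vanishes on $E\cup E_h$. By (3.4),
$$\int_{\{\Theta\ne0\}}\varphi^2\le\int_{\{\varphi\le\tau\}}\varphi^2+|F_t\setminus E_h|\le C\delta D.$$
By (3.3) and (3.4), we also have $|E_h\setminus E|\le C_\delta\varepsilon+C\sqrt{\mathcal B}$. The claim now follows from
$$\|\Theta-\varrho_+\|^2_{H^1}\le C\big(|E_h\setminus E|+\|h\|^2_{H^1(\Gamma)}\big).\qquad∎$$

### 4.3. Expansion of the eigenvalues

Let $(E_s)$ be a smooth family of regular shapes with $E_0=E$ and normal velocity $V_s$. Objects belonging to $E_s$ carry the index $s$. Let $T_s$ be the flow of
$$B_s:=\omega(z_s)\,(V_s\circ\Pi_s)\,\nu_s,\tag{4.1}$$
and put $\varphi_s:=\varphi\circ T_s^{-1}$ and $\psi_s:=\Phi(\varphi_s)$. For a function of $s$, we write $f=O_1(R)$ if $|f(0)|+|f'(0)|\le CR$. The errors $D,\mathcal E,\mathcal B,\mathcal R$ always refer to $s=0$.

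Since $\partial_sz_s=-V_s\circ\Pi_s$, we have $z_s\circ T_s=z$ on $\{|z|\le3r\}$. Hence $T_s(E)=E_s$, $|\xi_s|\circ T_s=|\xi|$ and $p_s\circ T_s=(\nabla T_s)^{-T}p$. Changing variables in (2.4) gives
$$\mathcal E(\varphi_s|E_s)=O_1(\mathcal E).\tag{4.2}$$

**Proposition 4.4.** *Let $n\in\{n_1,\dots,n_l\}$, and extend $g_{n,s}$ to $\overline\Omega$, smoothly in $(s,x)$. There is $c_\delta>0$ such that for $D\le c_\delta\varepsilon$ the eigenvalue $\lambda_n^\varepsilon(\varphi)$ is simple and*
$$\lambda_n^\varepsilon(\varphi_s)=\lambda_n(E_s)+\varepsilon\ell_n(E_s)+\int g_{n,s}(\psi_s-\chi_s)+O_1(\mathcal R).$$

*Proof. Step 1: Transformation.* We pull back a displacement $\hat v$ by $v:=(\nabla T_s)^T(\hat v\circ T_s)$. This is an isomorphism of $H^1_D$, and
$$e(v)=(\nabla T_s)^T\big(e(\hat v)\circ T_s\big)\nabla T_s+\sum_k(\hat v_k\circ T_s)\nabla^2T_s^k .$$
Thus $(\mathsf j\hat v)\circ T_s$ is a pointwise linear function of $\mathsf jv$, and the skew part of $\nabla v$ does not appear. The forms associated with $\varphi_s$ become
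$$a_s(u,v)=\int\big(\varphi^2A_s+\varepsilon(1-\varphi^2)A^V_s\big)\mathsf ju\cdot\mathsf jv,\qquad b_s(u,v)=\int\big(\varphi^2+\varepsilon^2\rho^V(1-\varphi^2)\big)M_s\mathsf ju\cdot\mathsf jv .$$
Here $A_s,A_s^V,M_s$ are smooth symmetric matrix fields that do not depend on $\varphi$ or $\varepsilon$.

We equip $H^1_D$ with the norm $\|v\|_\varphi^2:=\int(\varphi^2+\varepsilon)|\mathsf jv|^2$. In this norm, $a_s$, $b_s$ and their $s$-derivatives are uniformly bounded. By Korn's inequality in $\Omega$, the form $a_0+b_0$ is uniformly coercive.

*Step 2: An approximate eigenfunction.* Let $\mu_s:=\lambda_n(E_s)$ and $Q_s:=A_s-\mu_sM_s$. Let $w_s\in H^1_D$ be the pull-back of the extended eigenfunction of $E_s$. It is continuous, and smooth in $(s,x)$ up to the boundary on both sides of $\Gamma$. We can therefore write $w_s=u_s^0+\varrho_+u^1_s$ with $u_s^0,u_s^1\in H^1_D$ smooth in $(s,x)$. For all $v\in H^1_D$,
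$$\int_EQ_s\mathsf ju_s^0\cdot\mathsf jv=0,\qquad\int_{\Omega\setminus E}A_s^V\mathsf jw_s\cdot\mathsf jv=\int_\Gamma f_s\cdot v,\tag{4.3}$$
where $f_s$ is a smooth traction. With $\Theta$ from Lemma 4.3, define
$$u_s:=u_s^0+\Theta u_s^1,\qquad r_s:=(a_s-\mu_sb_s)(u_s,\cdot).$$
The fields $\mathsf ju_s$ and $\partial_s\mathsf ju_s$ are uniformly bounded. By (4.3),
$$\begin{aligned}r_s(v)={}&\int\varphi^2Q_s\mathsf ju_s^0\cdot\mathsf jv+\int\varphi^2Q_s\mathsf j(\Theta u_s^1)\cdot\mathsf jv+\varepsilon\int_{\Omega\setminus E}A_s^V\mathsf j(u_s-w_s)\cdot\mathsf jv\\&+\varepsilon\int(\chi-\varphi^2)A^V_s\mathsf ju_s\cdot\mathsf jv+\varepsilon\int_\Gamma f_s\cdot v-\varepsilon^2\mu_s\rho^V\int(1-\varphi^2)M_s\mathsf ju_s\cdot\mathsf jv.\end{aligned}$$

Each of the six terms is $O_1(\sqrt{\mathcal R}\,\|v\|_\varphi)$.

- For the first, apply Lemma 3.5 to $Q_s\mathsf ju^0_s$ and to its $s$-derivative. Both are equilibrated by (4.3).
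- The second and third are controlled by Lemma 4.3.
- For the fourth, (3.3) gives $\varepsilon\|\chi-\varphi^2\|_2^2\le\varepsilon\|\chi-\varphi^2\|_1\le C\mathcal R$.
- For the fifth, write $f_s=S_s\nu$ with a smooth symmetric field $S_s$ supported near $\Gamma$. The divergence theorem bounds the term and its derivative by
$$C\varepsilon\int_E|\mathsf jv|\le C\big(\varepsilon+\sqrt\varepsilon\,\|\chi-\varphi^2\|_2\big)\|v\|_\varphi .$$
- The sixth is $O_1(\varepsilon^{3/2}\|v\|_\varphi)$.

Thus $r_s=O_1(\sqrt{\mathcal R})$ in the dual norm.

*Step 3: Comparison with the eigenvalue.* Let $4\gamma$ be the distance from $\mu_0$ to the other eigenvalues of $E$. By Proposition 4.1, we may assume $|\lambda^\varepsilon_i(\varphi)-\lambda_i(E)|<\gamma$ for $i\le n+1$. In particular, $\lambda_n^\varepsilon(\varphi)$ is simple.

For $\sigma$ on the circle $|\sigma-\mu_0|=2\gamma$, the inverse $(a_s-\sigma b_s)^{-1}$ maps the dual space to $H^1_D$. It is $O_1(1)$, by the spectral decomposition and the resolvent identity. The same decomposition shows that
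$$u_s^\perp:=\frac1{2\pi i}\oint\frac{(a_s-\sigma b_s)^{-1}r_s}{\sigma-\mu_s}\,d\sigma$$
is the $b_s$-orthogonal projection of $u_s$ onto the complement of the $n$-th eigenfunction. Hence $u_s^\perp=O_1(\sqrt{\mathcal R})$, and
$$\lambda_n^\varepsilon(\varphi_s)-\mu_s=\frac{r_s(u_s)-r_s(u_s^\perp)}{b_s(u_s,u_s)-b_s(u_s^\perp,u_s^\perp)}=\frac{r_s(u_s)+O_1(\mathcal R)}{1+O_1(\sqrt{\mathcal R})}.\tag{4.4}$$
In the denominator we used the normalization $\int_EM_s\mathsf ju_s^0\cdot\mathsf ju^0_s=1$, Lemma 4.3 and (3.3).

*Step 4: Evaluation.* The field $u_s-w_s$ vanishes on $E$. By (4.3), it is orthogonal to $w_s$ with respect to the void energy. Together with Lemma 4.3 and (3.3), this gives
$$r_s(u_s)=\int(\varphi^2-\chi)\,Q_s\mathsf ju_s^0\cdot\mathsf ju_s^0+\varepsilon\int_{\Omega\setminus E}A_s^V\mathsf jw_s\cdot\mathsf jw_s+O_1(\mathcal R).$$
In particular $r_s(u_s)=O_1(\sqrt{\mathcal R})$, so the denominator in (4.4) may be replaced by $1$.

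On $\Gamma$ we have $Q_s\mathsf ju_s^0\cdot\mathsf ju_s^0=(g_{n,s}\circ T_s)\det\nabla T_s$. There, $\det\nabla T_s$ equals the surface Jacobian, because $T_s$ preserves the signed distance. We use (3.5) to replace $\varphi^2$ by $\psi$, and (3.2) to change the extension. Both estimates also apply to the $s$-derivative of the integrand. Since $\varepsilon\sqrt D\le\mathcal R$, the assertion follows. ∎

### 4.4. Expansion of the cost functional

By (2.4),
$$P_\varepsilon(\varphi)=\mathcal E+\mathcal H^{d-1}(\Gamma)-\int(\psi-\chi)\operatorname{div}\xi,$$
and $-\operatorname{div}\xi=H$ on $\Gamma$. Proposition 4.4 shows that the eigenvalue differences are $O_1(\sqrt{\mathcal R})$. Taylor's formula for $\Psi$ and (3.2) therefore give, for $D\le c_\delta\varepsilon$ and any smooth extension $G_s$ of $G_{E_s}$,
$$J_\varepsilon(\varphi_s)=\mathcal E(\varphi_s|E_s)+J_0(E_s)+\varepsilon J_1(E_s)+\int G_s(\psi_s-\chi_s)+O_1(\mathcal R).\tag{4.5}$$

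We now incorporate the volume constraint. Suppose that $|E_s|=m$ for all $s$, and let $U_s$ be a smooth extension of $G_{E_s}-\bar G_{E_s}$. Define
$$\Lambda(s,\varphi):=J_0(E_s)+\varepsilon J_1(E_s)+\int U_s(\Phi(\varphi)-\chi_s),\qquad\dot\Lambda:=\tfrac d{ds}\big|_{s=0}\Lambda(s,\varphi_s).$$

**Lemma 4.5.** *There is $c_1>0$ such that every $\varphi\in\mathcal G^m$ with $D\le c_1\varepsilon$ satisfies*
$$|J_\varepsilon(\varphi)-\Lambda(0,\varphi)-\mathcal E|\le\tfrac12\mathcal E+C(\mathcal B+\varepsilon^2).\tag{4.6}$$
*Moreover, with $B=B_0$ from (4.1), there is $\hat B\in C_c^\infty(\Omega;\mathbb R^d)$ such that $\int\varphi\operatorname{div}\hat B=0$ and*
$$\delta J_\varepsilon(\varphi)[\hat B]=\dot\Lambda+O(D),\qquad\varepsilon\int|\hat B\cdot\nabla\varphi|^2=\varepsilon\int|B\cdot\nabla\varphi|^2+O(D).\tag{4.7}$$

*Proof.* By (3.5), $\int(\psi-\chi)=\int(\psi-\varphi)=O(\varepsilon\sqrt D)$. Hence (4.6) follows from (4.5) with $G_s=U_s+\bar G_{E_s}$ and a small fixed $\delta$.

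At $s=0$ we have $\frac d{ds}\int(\psi_s-\chi_s)=\int\psi\operatorname{div}B=\int\varphi\operatorname{div}B+O(D)$, again by (3.5). Differentiating (4.5) and using (4.2), we get
$$\delta J_\varepsilon(\varphi)[B]=\dot\Lambda+\bar G_E\int\varphi\operatorname{div}B+O(D).$$

Let $B^*:=\omega\nu$, which is the field (4.1) for the family $\{z<s\}$. By (3.3) and $\int_\Gamma V_0=0$,
$$\int\varphi\operatorname{div}B^*=\mathcal H^{d-1}(\Gamma)+O(\sqrt D),\qquad\int\varphi\operatorname{div}B=O(\sqrt D).$$
Thus $\hat B:=B+\kappa B^*$ satisfies the constraint for some $\kappa=O(\sqrt D)$. Formula (4.5) for the family $\{z<s\}$ gives
$$\delta J_\varepsilon(\varphi)[B^*]=\bar G_E\int\varphi\operatorname{div}B^*+O(\sqrt D).$$
The first part of (4.7) follows by linearity.

For the second part, it suffices to show that the mixed term is $O(\sqrt D)$. By the definition of $p$ and integration by parts,
$$\varepsilon\int(B\cdot\nabla\varphi)(B^*\cdot\nabla\varphi)=\int(B^*\cdot\xi)\,B\cdot\nabla\psi+O(\sqrt D)=\int_\Gamma V_0+O(\sqrt D)=O(\sqrt D).\qquad∎$$

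## 5. The sharp-interface limit of the gradient flow

**Lemma 5.1.** *For every $\varphi_0\in\mathcal G^m$ and $T>0$ there is a dissipative solution with $\varphi(0)=\varphi_0$.*

*Proof.* For fixed $\varepsilon$, the functional $J_\varepsilon$ is bounded below and has $L^2$-compact sublevel sets. We use minimizing movements with step size $\tau$, see [4, Sections 3.1–3.3]. Denote the iterates by $\varphi^k$ and their affine interpolation by $\varphi_\tau$. For $k\tau<t\le(k+1)\tau$, De Giorgi's interpolant $\tilde\varphi_\tau(t)$ minimizes
$$J_\varepsilon+\frac{\varepsilon}{2(t-k\tau)}\|\cdot-\varphi^k\|_2^2\quad\text{on }\mathcal G^m.$$
With $v_\tau(t):=(\tilde\varphi_\tau(t)-\varphi^k)/(t-k\tau)$, one has
$$J_\varepsilon(\varphi^k)+\frac\varepsilon2\int_0^{k\tau}\big(\|\partial_t\varphi_\tau\|_2^2+\|v_\tau\|_2^2\big)\le J_\varepsilon(\varphi_0).$$
Along a subsequence, all interpolants converge in $L^2$ at every time to a curve $\varphi$. By lower semicontinuity and Fatou's lemma, it suffices to prove
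$$\mathcal S_\varepsilon(\varphi(t))\le\liminf\tfrac\varepsilon2\|v_\tau(t)\|_2^2.$$

Fix $t$. We may assume that the right-hand side is a finite limit, that $\varphi(t)$ is not constant, and that its selected eigenvalues are simple. The corresponding eigenfunctions of $\tilde\varphi_\tau(t)$ then converge strongly in $H^1$, up to sign. The densities of the eigenvalue derivatives [15] are quadratic in these eigenfunctions and their strains, so they converge in $L^1$. Testing the variational inequality for $\tilde\varphi_\tau(t)$ with $\varphi(t)$ therefore gives
$$\liminf\int\nabla\tilde\varphi_\tau\cdot\nabla(\varphi-\tilde\varphi_\tau)\ge0.$$
Hence $\tilde\varphi_\tau(t)\to\varphi(t)$ strongly in $H^1$.

Let $\int\varphi(t)\operatorname{div}B=0$, and choose $B^*\in C_c^\infty$ with $\int\varphi(t)\operatorname{div}B^*\ne0$. There are $\kappa_\tau\to0$ such that $B_\tau:=B+\kappa_\tau B^*$ satisfies $\int\tilde\varphi_\tau\operatorname{div}B_\tau=0$. By the implicit function theorem, $B_\tau$ is the initial velocity of an inner variation within $\mathcal G^m$. Minimality gives
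$$\delta J_\varepsilon(\tilde\varphi_\tau)[B_\tau]=\varepsilon\int v_\tau\,B_\tau\cdot\nabla\tilde\varphi_\tau.$$
We apply Young's inequality, let $\tau\to0$, and take the supremum over $B$. ∎

*Proof of Theorem 2.2.* We apply Section 4.4 to the family $(E_t)$, with each time in turn as base point. Replace $U_t$ by $U_t-M\varrho_t$ with a large constant $M$. By (4.6),
$$\tfrac12D\le J_\varepsilon(\varphi)-\Lambda(t,\varphi)+M\varepsilon^2\le CD\qquad\text{whenever }D\le c_1\varepsilon.\tag{5.1}$$
Set
$$\hat J(t):=J_\varepsilon(\varphi(0))-\int_0^t\Big(\frac\varepsilon2\|\partial_t\varphi\|_2^2+\mathcal S_\varepsilon(\varphi)\Big),$$
$$\hat D(t):=D(\varphi(t)|E_t)+\hat J(t)-J_\varepsilon(\varphi(t)),\qquad\mathcal F(t):=\hat J(t)-\Lambda(t,\varphi(t))+M\varepsilon^2.$$
By (2.2), $\hat D\ge D$ and $\hat D(0)=D_0$. The function $\hat D$ is continuous, since $P_\varepsilon$ cancels in $D-J_\varepsilon$. The function $\mathcal F$ is absolutely continuous. As long as $\hat D\le c_1\varepsilon$, (5.1) gives $\frac12\hat D\le\mathcal F\le C\hat D$.

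At almost every such time, the chain rule and (4.7) give
$$\frac d{dt}\Lambda(t,\varphi(t))=\dot\Lambda+\int U\sqrt{2W(\varphi)}\,(\partial_t\varphi+B\cdot\nabla\varphi),\qquad\mathcal S_\varepsilon(\varphi)\ge-\dot\Lambda-\frac\varepsilon2\int|B\cdot\nabla\varphi|^2-CD.$$
The terms $\dot\Lambda$ cancel in $\mathcal F'$. Applying Young's inequality to the term with $\partial_t\varphi$, we obtain
$$\begin{aligned}\mathcal F'&\le\frac12\int\Big|\sqrt\varepsilon\,B\cdot\nabla\varphi-U\sqrt{2W(\varphi)/\varepsilon}\Big|^2+CD\\&=\frac12\int\Big|B\cdot p+(B\cdot\xi-U)\sqrt{2W(\varphi)/\varepsilon}\Big|^2+CD.\end{aligned}$$
On $\Gamma_t$, equation (2.3) says that $B\cdot\xi=-V=U$. Hence $|B\cdot\xi-U|^2\le C(1-|\xi|^2)$, and (2.4) yields $\mathcal F'\le CD\le C\mathcal F$.

By Gronwall's lemma, $\hat D(t)\le C_*D_0$ as long as $\hat D\le c_1\varepsilon$. If $C_*c<c_1$, continuity shows that this holds on all of $[0,T]$. The remaining assertions follow from (3.3) and Propositions 4.1 and 4.4. ∎

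## 6. The sharp-interface limit of local minimizers

Let $E$ be as in Theorem 2.3, so that $G_E$ is constant. The remainder in (4.5) contains a large multiple of $\mathcal B$. To absorb it, we perform a Lyapunov–Schmidt reduction and compare each phase-field with a smooth shape that has the same low moments.

### 6.1. A finite-dimensional family of shapes

We use standard consequences of elliptic regularity and the implicit function theorem, cf. [16, Chapter 5] and [19]. For $k\ge2$, the map $h\mapsto G_{E_h}(\cdot+h\nu)$ is the mean curvature operator plus a smooth map from $C^{k,1/2}(\Gamma)$ to $C^{k-1,1/2}(\Gamma)$. Thus $L=-\Delta_\Gamma+L_1$ is Fredholm of index zero from $C^{k,1/2}$ to $C^{k-2,1/2}$. Solutions with smooth data are smooth, both for $L$ and for the nonlinear operator.

The shape derivative of an eigenfunction solves a traction problem whose data are linear in $h$ and $\nabla h$. For $h\in H^2(\Gamma)$ it belongs to $H^2(E)$. Hence $L_1$ is bounded from $H^2(\Gamma)$ to $H^{1/2}(\Gamma)$, and therefore compact into $L^2(\Gamma)$.

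Let $f_0=1,f_1,f_2,\dots$ be an orthogonal eigenbasis of $-\Delta_\Gamma$, with eigenvalues $\sigma_0\le\sigma_1\le\cdots$. We extend the $f_i$ smoothly to $\overline\Omega$, with $f_0\equiv1$.

**Lemma 6.1.** *For large $N$ there are $r_N>0$, a smooth family of regular shapes $E^\alpha$ and smooth functions $\beta_i(\alpha)$, defined for $\alpha\in\mathbb R^N$ with $|\alpha|\le r_N$, such that $E^0=E$, $\beta(0)=(\bar G_E,0,\dots,0)$ and*
$$|E^\alpha|=m,\qquad\int_{E^\alpha}f_i-\int_Ef_i=\alpha_i\quad(1\le i\le N),\qquad G_{E^\alpha}=\sum_{i=0}^N\beta_i(\alpha)f_i\ \text{ on }\Gamma^\alpha.$$

*Proof.* We seek $E^\alpha$ in the form $E_h$. The linearized system is
$$(h,\beta)\mapsto\Big(Lh-\sum_{i\le N}\beta_if_i,\ \Big(\int_\Gamma f_ih\Big)_{i\le N}\Big),$$
which is Fredholm of index zero. If $(h,\beta)$ lies in its kernel, then $h$ and $\Delta_\Gamma h$ are orthogonal to $f_0,\dots,f_N$. By the compactness of $L_1$,
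$$\|\Delta_\Gamma h\|_2\le\|L_1h\|_2\le\tfrac12\|\Delta_\Gamma h\|_2+C\|h\|_2 .$$
Since $\|\Delta_\Gamma h\|_2\ge\sigma_{N+1}\|h\|_2$, the kernel is trivial for large $N$. The implicit function theorem and elliptic regularity give the family. ∎

We choose $r_N$ so small that these shapes converge to $E$ in $C^\infty$ as $N\to\infty$, and that $\|\sum_i\beta_i(\alpha)f_i\|_{C^1}\le|\bar G_E|+1$. Constants without the index $N$ are then independent of $N$.

For $\varphi\in\mathcal G^m$, put $\alpha(\varphi):=\big(\int f_i(\varphi-\chi_E)\big)_{i=1}^N$ and $D(\varphi):=D(\varphi|E^{\alpha(\varphi)})$. We define
$$\mathcal U_\varepsilon:=\{\varphi\in\mathcal G^m:\ |\alpha(\varphi)|\le r_N,\ D(\varphi)\le\varepsilon^{3/2}\},\qquad j_\varepsilon(\alpha):=J_0(E^\alpha)+\varepsilon J_1(E^\alpha).$$

**Lemma 6.2.** *One can fix $N$ and $r_N$ such that, for small $\varepsilon$ and all $\varphi\in\mathcal U_\varepsilon$,*
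$$\big|J_\varepsilon(\varphi)-j_\varepsilon(\alpha(\varphi))-D(\varphi)\big|\le\tfrac12D(\varphi)+C_N\varepsilon^2.$$

*Proof.* All quantities refer to the shape $E^\alpha$ with $\alpha=\alpha(\varphi)$. Thus $\int f_i(\varphi-\chi)=0$ for $0\le i\le N$, and (3.5) gives $|\int f_i(\psi-\chi)|\le C_N\varepsilon\sqrt D$. We use (4.5) for the constant family, with the extension $\sum_i\beta_if_i$ and a small fixed $\delta$. This gives
$$|J_\varepsilon(\varphi)-j_\varepsilon(\alpha)-D|\le\tfrac14D+C\mathcal B+C_N\varepsilon^2.$$
It therefore suffices to prove
$$\mathcal B\le C\sigma_N^{-1}D+C_N\varepsilon^2.\tag{6.1}$$

If $r_N$ is small, expansion in eigenfunctions on $\Gamma$ and a change of variables give
$$\|h\|^2_{L^2(\Gamma^\alpha)}\le C\sigma_N^{-1}\|h\|^2_{H^1(\Gamma^\alpha)}+C_N\sum_{i\le N}\Big|\int_{\Gamma^\alpha}f_ih\Big|^2.$$
Put $\gamma_t:=\|\chi_{F_t}-\varphi\|_1$. If $Y_t\le\eta_0$, take $h$ from Lemma 3.2 for $F_t$. Then
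$$\int_{\Gamma^\alpha}f_ih=\int f_i(\chi_{F_t}-\chi)+O(C_NY_t)=\int f_i(\chi_{F_t}-\varphi)+O(C_NY_t),$$
and $Z_t\le C\|h\|_2^2+CY_t^{3/2}$. Consequently there is $\eta_N>0$ such that
$$Z_t\le C\sigma_N^{-1}Y_t+C_N\gamma_t^2\tag{6.2}$$
whenever $Y_t\le\eta_N$.

For every $t$ and small $\varepsilon$, (3.3) and Young's inequality give $Z_t\le C(\gamma_t+\sqrt D)\le\sigma_N^{-1}\eta_N+C_N\gamma_t^2$. So (6.2) also holds when $Y_t>\eta_N$.

By (3.4) and $\gamma_t\le|\Omega|$, we have $\gamma_t^2\le C\varepsilon^2+C\varepsilon D/W(t)$. We integrate (6.2) against $\sqrt{2W(t)}$ and use (3.1) and $D\le\varepsilon$. This proves (6.1). ∎

### 6.2. Construction and expansion of the minimizers

*Proof of Theorem 2.3.* From now on $N$ is fixed. The functions $\xi$ and $\varrho$ depend smoothly on $\alpha$, and $1-|\xi|^2$ is comparable to $\varrho^2$. Hence (2.4) gives, for phase-fields of bounded energy,
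$$D(\varphi|E^\alpha)\le C\big(D(\varphi|E^{\alpha'})+|\alpha-\alpha'|^2\big).\tag{6.3}$$

*Existence.* Let $|\alpha|\le r_N/2$. By (2.5) and (6.3), the profile $\varphi^{E^\alpha}$ has moments $\alpha+O(\varepsilon^2)$ and error $D\le C\varepsilon^2$. In particular, it belongs to $\mathcal U_\varepsilon$. This set is bounded and weakly closed in $H^1$, so $J_\varepsilon$ has a minimizer $\varphi_\varepsilon$ on it. With $\alpha_\varepsilon:=\alpha(\varphi_\varepsilon)$, Lemma 6.2 gives
$$j_\varepsilon(\alpha_\varepsilon)+\tfrac12D(\varphi_\varepsilon)\le j_\varepsilon(\alpha)+C\varepsilon^2\qquad\text{for }|\alpha|\le r_N/2.\tag{6.4}$$
Taking $\alpha=0$ and using the strict minimality of $E$, we obtain $\alpha_\varepsilon\to0$. Taking $\alpha=\alpha_\varepsilon$, we obtain $D(\varphi_\varepsilon)\le C\varepsilon^2$.

Neither of the two additional constraints in $\mathcal U_\varepsilon$ is therefore active, and $\varphi_\varepsilon$ is an $H^1$-local minimizer on $\mathcal G^m$. The convergence of $\varphi_\varepsilon$ and of all eigenvalues follows from (3.3) and Proposition 4.1, applied to the shapes $E^{\alpha_\varepsilon}$.

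*Rate.* Let $E$ be strictly stable. Then $J_0(E^\alpha)\ge J_0(E)+c|\alpha|^2$ near $\alpha=0$. With $\alpha=0$, (6.4) gives $c|\alpha_\varepsilon|^2\le C\varepsilon|\alpha_\varepsilon|+C\varepsilon^2$, so $|\alpha_\varepsilon|\le C\varepsilon$. Now (6.3) gives $D(\varphi_\varepsilon|E)\le C\varepsilon^2$, and Lemma 6.2 gives the expansion of $J_\varepsilon(\varphi_\varepsilon)$.

*First-order terms.* The map $(V,\beta)\mapsto(LV-\beta,\int_\Gamma V)$, with $\beta\in\mathbb R$, is Fredholm of index zero. It is injective by strict stability. Hence $V_f$ exists, is unique and is smooth.

Choose a smooth family $(E_s)$ of volume $m$ with $E_0=E$ and initial normal velocity $V_f$, and apply Lemma 4.5. The field $\hat B$ is the initial velocity of an inner variation within $\mathcal G^m$, which is continuous in $H^1$. Local minimality gives $\delta J_\varepsilon(\varphi_\varepsilon)[\hat B]=0$, so $\dot\Lambda=O(\varepsilon^2)$. Since $E$ is critical for $J_0$, this reads
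$$\varepsilon J_1'(E)[V_f]+\int\partial_s\big|_{s=0}\big((U_s\circ T_s)\det\nabla T_s\big)\,\big(\Phi(\varphi_\varepsilon)-\chi_E\big)=O(\varepsilon^2).$$
As $U_0=0$ on $\Gamma$, the first factor in the integral equals $LV_f$ there up to a constant, and hence equals $f$ up to a constant. By (3.2), (3.5) and the volume constraint,
$$\int f(\varphi_\varepsilon-\chi_E)=\int f\big(\Phi(\varphi_\varepsilon)-\chi_E\big)+O(\varepsilon^2)=-\varepsilon J_1'(E)[V_f]+O(\varepsilon^2).$$
Finally, we take for $f$ a smooth extension of $g_n$ and insert the result into Proposition 4.4. This gives the expansion of $\lambda_n^\varepsilon(\varphi_\varepsilon)$. ∎
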